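# Online Active Linear Regression Pays for the Condition Number Only on the Largest Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares regression on an adversarial stream of $n$ points in $\mathbb R^d$, where a response can be queried only when its point arrives. Known query bounds multiply the offline cost $d/\epsilon$ by the logarithm $L$ of a condition number. We show that this factor applies only to the largest $1/L$ fraction of the residuals. Without knowing the residuals, one sampling rule reduces the factor on $d/\epsilon$ to $\sqrt L$ when they have bounded kurtosis, to $\log L$ when they are sub-Gaussian, and to a constant when they are bounded. Its guarantee covers every budget down to $O(d)$ queries, and we prove it minimax optimal for all symmetric norms of the residual at once. We also find the optimal dependence on the failure probability at high accuracy, and prove an optimal finite-sample guarantee for a version of root leverage score sampling.

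**Keywords:** active learning, linear regression, leverage scores, online learning, lower bounds

## 1. Introduction

How many more responses does linear regression need when each must be requested as its feature vector arrives? With all features available in advance, $O(d/\epsilon)$ responses give a $(1+\epsilon)$-approximation with constant probability (Chen and Price, 2019). Online bounds are larger by the logarithm of a condition number. We identify which regression problems incur this factor, and how much of it they incur.

Formally, $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$ are fixed in advance, and the rows $a_1,\dots,a_n$ arrive in order. On seeing $a_i$, the learner decides irrevocably whether to query $b_i$. It is given $n$ and numbers $\lambda>0$, $\kappa\ge1$ with $\lambda I\preceq A^TA\preceq\kappa^2\lambda I$. We write

$$L=1+2\ln\kappa,\qquad x^*=\operatorname{argmin}_x\|Ax-b\|_2^2,\qquad r=b-Ax^*.$$

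The excess error of $x$ is $\mathcal E(x)=\|Ax-b\|_2^2-\|r\|_2^2=\|A(x-x^*)\|_2^2$.

Singh, Musco and Chunara prove that online leverage score sampling gives $\mathcal E\le\epsilon\|r\|_2^2$ with probability $1-\delta$ from $O(dL\log d+dL/(\epsilon\delta))$ queries. Chen, Li and Sun (2022) treat the $\ell_p$ losses with $1\le p\le2$. They use $\tilde O(\epsilon^{-1}d\log(n\kappa'))$ queries, where $\kappa'$ is an online condition number. Barrier sampling and boosting are established ways to remove a $\log d$ and to replace $1/\delta$ by $\log(1/\delta)$, but they leave the product $dL/\epsilon$ in place.

We go beyond that product in two ways. First, we replace $\|r\|_2^2$ in the error term by the sum of the $n/L$ largest squared residuals. This sum is never larger, and it can be $L$ times smaller. The result needs no distributional assumption, and the residuals may be aligned adversarially with the rows.

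Secondly, we determine the whole trade-off between queries and error, including budgets far below $dL$. The matching lower bounds hold even for learners that adapt their queries to the responses they have seen.

Our sampler combines online leverage scores (Cohen et al., 2016), a uniform component as in Ma et al. (2015), and a lower barrier in the style of Batson et al. (2012). The uniform component is the source of the gain. At most $n/L$ rows can have final leverage score above $dL/n$, and uniform sampling covers all the other rows. Appendix D gives further credits.

## 2. Methodology

**Residual Profiles** For $k\in(0,\infty]$ and $v\in\mathbb R^n$, let

$$T_k(v)=\max\Big\{\sum_i\theta_iv_i^2:\ 0\le\theta_i\le1,\ \sum_i\theta_i\le k\Big\}.$$

For an integer $k\le n$, this is the sum of the $k$ largest $v_i^2$. It is nondecreasing in $k$, and $T_{k/2}\ge T_k/2$. The *profile* of the residual is

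$$\phi_r(t)=\frac{t\,T_{n/t}(r)}{\|r\|_2^2},\qquad t\ge1,$$

with $\phi_r\equiv1$ if $r=0$. It compares the mean of the largest $1/t$ fraction of the squared residuals with the mean of all of them. Always $1\le\phi_r(t)\le t$.

**Sampling Rule** Let $A_i$ consist of the first $i$ rows, and let $\ell_i=a_i^T(A_i^TA_i+\lambda I)^{-1}a_i$ be the online ridge leverage score. Algorithm 1 takes a *floor* $f_i$ for each sampling probability. The floors depend only on the rows seen so far and are positive on nonzero rows. Our main choice is

$$f_i=\gamma\,(\ell_i+d/k),\tag{1}$$

where $k=n/L$ and $\gamma$ sets the sampling rate. The matrix $X_i$ raises the probability above the floor when some direction is undersampled.

> **Algorithm 1.** Input: $\lambda$, a parameter $\beta\ge e^4$, and a rule for the floors $f_i$.
>
> Set $X_0=(\lambda/2)I$. For $i=1,\dots,n$:
> 1. Observe $a_i$. Compute $h_i=a_i^TX_{i-1}^{-1}a_i$ and $p_i=\min(1,\max(f_i,2h_i))$.
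> 2. With probability $p_i$, query $b_i$ and set $w_i=1/p_i$. Otherwise set $w_i=0$.
> 3. Set $X_i=X_{i-1}+(4\beta w_i-1)a_ia_i^T$.
>
> Result: the minimizer $\tilde x$ of $\mathcal L(x)=\sum_iw_i(a_i^Tx-b_i)^2$.

Zero rows are skipped, and sums in the analysis of the algorithm omit them. With rank-one updates, each row takes $O(d^2)$ arithmetic operations.

For high confidence, we run an odd number $B$ of independent copies in parallel, with losses $\mathcal L_1,\dots,\mathcal L_B$. Following Lecué and Lerasle (2020), we return a minimizer of

$$\Psi(x)=\sup_{x'}\ \operatorname*{median}_{j\le B}\big(\mathcal L_j(x)-\mathcal L_j(x')\big).\tag{2}$$

### 2.1 Our Main Result

Throughout, $C$ and $c$ are positive absolute constants.

**Theorem 1 (Guarantee in Terms of the Largest Residuals)** *For suitable parameters, which do not depend on $b$, Algorithm 1 with the floors (1) has the following guarantees on every stream.*

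*(a) For any $m\ge6d$, one run makes at most $m$ queries in expectation, and*

$$\mathbb E\|A\tilde x-b\|_2^2\le\|Ax^*-b\|_2^2+\big(e^{CdL/m}-1\big)\,T_{n/L}(r).\tag{3}$$

*(b) For any $\delta\in(0,1/2]$ and $m\ge CdL\ln(1/\delta)$, the aggregate (2) uses at most $m$ queries, and with probability at least $1-\delta$,*

$$\|A\tilde x-b\|_2^2\le\Big(1+C\,\frac{d\,\phi_r(L)+\phi_r(dL)\ln(1/\delta)}{m}\Big)\|Ax^*-b\|_2^2.\tag{4}$$

For $\epsilon\le1$, part (a) gives expected excess error $\epsilon\,T_{n/L}(r)$ from $O(dL/\epsilon)$ queries. Substituting the trivial bound $\phi_r(t)\le t$ in (4) gives a $(1+\epsilon)$-approximation from $O(dL\ln(1/\delta)/\epsilon)$ queries, which is already within the bound of Singh et al. That special case needs only $\lambda$ as prior information, since $n$ and $\kappa$ are used only to set the parameters. The proof is in Appendix B. It rests on a one-sided spectral bound (Section A.1) and a covariance bound (Section A.2).

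### 2.2 Another Method: Root Leverage Scores with a Barrier

Singh et al. found that sampling in proportion to $\sqrt{\ell_i}$ performs best in their experiments, and asked for an explanation. With the barrier added, this rule has the following guarantee.

**Proposition 2 (Root Leverage Guarantee)** *Let $m\ge6dL$. With $\beta=e^4$ and $f_i=m\sqrt{\ell_i}/(8\sqrt{ndL})$, Algorithm 1 makes at most $m$ queries in expectation, and*

$$\mathbb E\,\mathcal E(\tilde x)\le C\,\frac{d\sqrt L}{m}\,\sqrt n\,\|r\|_4^2.$$

If the kurtosis $n\|r\|_4^4/\|r\|_2^4$ is bounded, the relative error is $O(d\sqrt L/m)$. Theorem 3 below, applied to the $\ell_4$ norm, shows that the bound in Proposition 2 is optimal.

## 3. Lower Bounds

A norm $N$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. It is *2-convex* if $N(v)^2$ is a convex function of $(v_1^2,\dots,v_n^2)$, as holds for $\ell_q$ with $q\ge2$. Put

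$$\Gamma_N(k)=\max_{N(v)\le1}T_k(v).$$

For example, $\Gamma_{\ell_4}(k)=\sqrt k$ for integers $k\le n$. Since $T_k(r)\le\Gamma_N(k)N(r)^2$, Theorem 1 bounds the excess error in terms of any such norm. The next theorem matches these bounds up to a constant factor in the budget.

**Theorem 3 (Optimality for Every Symmetric Norm)** *Let $N$ be symmetric, $\lambda=1$, $\kappa\ge1$ and $d\le m\le n/65$. Consider any randomized online learner that makes at most $m$ queries in expectation on every stream. Its queries may depend on earlier responses. Let $\hat x$ be its output.*

*(a) On some stream, with probability at least $1/48$,*

$$\mathcal E(\hat x)>\big(e^{cdL/m}-1\big)\,\Gamma_N(n/L)\,N(r)^2.$$

*(b) If $N$ is 2-convex, $\delta\le1/50$ and $m\ge dL\ln(1/\delta)$, then on some stream, with probability greater than $\delta$,*

$$\mathcal E(\hat x)>c\,\frac{dL\ln(1/\delta)}{m}\,\Gamma_N\big(n/(dL)\big)\,N(r)^2.$$

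The two theorems determine the cost of a relative error guarantee for each class of profiles.

**Corollary 4 (Query Complexity by Profile)** *Let $\phi$ be nondecreasing on $[1,\infty)$, with $\phi(1)=1$ and $\phi(t)/t$ nonincreasing. Consider learners that give a $(1+\epsilon)$-approximation with probability at least $1-\delta$ on all streams with $\phi_r\le4\phi$. If $n\ge C(dL+m^\star)$, their optimal worst-case expected number of queries is $\Theta(m^\star)$, where*

$$m^\star=d+\frac{dL}{\ln\big(1+\epsilon L/\phi(L)\big)}\qquad\text{for }\delta=\tfrac1{50}\text{ and all }\epsilon>0,\tag{5}$$

$$m^\star=\frac{d\,\phi(L)+\phi(dL)\ln(1/\delta)}{\epsilon}\qquad\text{for }\delta\le\tfrac1{50}\text{ and }\epsilon\le\frac1{L\ln(1/\delta)}.\tag{6}$$

| $\phi(t)$ | Residuals with $\phi_r=O(\phi)$ | Order of (6) |
|---|---|---|
| $t$ | arbitrary | $dL\ln(1/\delta)/\epsilon$ |
| $\sqrt t$ | bounded kurtosis | $\sqrt L\,(d+\sqrt d\ln(1/\delta))/\epsilon$ |
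| $\ln(et)$ | sub-Gaussian | $(d\ln(eL)+\ln(edL)\ln(1/\delta))/\epsilon$ |
| $1$ | bounded | $(d+\ln(1/\delta))/\epsilon$ |

Table 1: **Optimal query counts at high accuracy.** The middle column describes the empirical distribution of the entries of $r$ after scaling them to unit mean square.

The gain persists at low accuracy. For fixed $\epsilon$ and each of the last three rows, (5) is $\Theta(d\log\kappa/\log\log\kappa)$ as $\kappa\to\infty$. Theorem 3 and Corollary 4 are proved in Appendix C.

## 4. Conclusion and Discussion

At high accuracy and constant confidence, querying online multiplies the offline cost $d/\epsilon$ by $\phi(L)$. The factor $L$ in earlier bounds is the extreme case, in which a $1/L$ fraction of the points can carry a constant share of the squared error. One sampling rule attains the optimal rate for every profile.

Our results are theoretical and concern streams fixed in advance. We have not optimized the constants, and we do not claim that (2) can be minimized in polynomial time. The lower bounds use the fact that the learner does not know the scale of the residuals. We leave open how much adaptive queries can gain when that scale is known.

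## Appendix A. Intermediate Results

Write $M=A^TA$, $u_i=M^{-1/2}a_i$ and $\tau_i=\|u_i\|_2^2$. Then $\sum_iu_iu_i^T=I$, $\sum_i\tau_i=d$ and $\sum_ir_iu_i=0$. We use two facts known from Cohen et al. (2016) and Singh et al.:

$$\tau_i\le2\ell_i,\qquad\sum_i\ell_i\le dL.\tag{7}$$

The first follows from $A_i^TA_i+\lambda I\preceq2M$. For the second, $1-\ell_i=\det(A_{i-1}^TA_{i-1}+\lambda I)/\det(A_i^TA_i+\lambda I)$. Summing $\ell_i\le-\ln(1-\ell_i)$ gives at most $d\ln(1+\kappa^2)\le dL$.

### A.1 One-Sided Spectral Approximation

**Lemma 5** *On every run, each $X_i$ is positive definite and $H:=\sum_iw_iu_iu_i^T\succeq I/(8\beta)$.*

**Proof** If row $i$ is queried, then $X_i\succeq X_{i-1}$. Otherwise $p_i<1$, so $h_i<1/2$ and $X_i\succeq(1-h_i)X_{i-1}$. By induction every $X_i$ is positive definite. Finally, $X_n\succ0$ gives $4\beta\sum_iw_ia_ia_i^T\succeq M-(\lambda/2)I\succeq M/2$. ■

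**Lemma 6 (Number of Queries)** *The number $Q$ of queries in one run satisfies*

$$\mathbb EQ\le\ln\mathbb Ee^Q\le2d+\frac{dL}{\ln\beta}+4\sum_if_i.$$

**Proof** The first inequality is Jensen's. Call step $i$ a *barrier step* if $2h_i>f_i$. Let $s_i$ indicate that $i$ is a barrier step and $b_i$ is queried. Put $Q'=\sum_is_i$ and $Q''=Q-Q'$. By the matrix determinant lemma,

$$Y_i:=\det X_i/\det X_{i-1}=1+(4\beta w_i-1)h_i.$$

We claim that $\mathbb E[\beta^{s_i}/Y_i\mid w_1,\dots,w_{i-1}]\le1$. Write $p=p_i$ and $h=h_i$, and consider three cases.

- If $p=1$, then $Y_i\ge1$. If the step is also a barrier step, then $h\ge1/2$ and $Y_i\ge\beta$.
- If $p<1$ at a barrier step, then $p=2h$. The expectation is
$$\frac{1-2h}{1-h}+\frac{2h\beta}{1-h+2\beta}\le\frac{1-2h}{1-h}+h\le1.$$
- If $p<1$ at any other step, then $h\le p/2$, so $y:=1-h+4\beta h/p\le4\beta$. The expectation is
$$\frac{1-p}{1-h}+\frac py=\frac{1-4\beta h/y}{1-h}\le1.$$

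It follows that $\mathbb E[\beta^{Q'}\det X_0/\det X_n]\le1$.

Next, $\det\big(X_i+(4\beta-1)\sum_{j>i}a_ja_j^T\big)$ is affine in $w_i$, which enters through a rank-one term. Since $w_i$ has conditional mean 1, these determinants form a martingale. Therefore

$$\mathbb E\frac{\det X_n}{\det X_0}=\det\Big(I+\frac{2(4\beta-1)}\lambda M\Big)\le(8\beta\kappa^2)^d.$$

Cauchy–Schwarz now gives $\mathbb E\beta^{Q'/2}\le(8\beta\kappa^2)^{d/2}$. As $\ln\beta\ge4$, Jensen's inequality yields

$$\mathbb Ee^{2Q'}\le(8\beta\kappa^2)^{2d/\ln\beta}\le e^{4d+2dL/\ln\beta}.$$

To bound $Q''$, implement step 2 by querying when an independent uniform $U_i\in[0,1]$ is at most $p_i$. Then $Q''\le\sum_i\mathbf 1[U_i\le f_i]$. The floors are deterministic, so $\mathbb Ee^{2Q''}\le\exp((e^2-1)\sum_if_i)$. A second application of Cauchy–Schwarz, to $e^{Q'}e^{Q''}$, completes the proof. ■

### A.2 Covariance of the Sampled Gradient

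Let $g=\sum_iw_ir_iu_i$ and $\Sigma=\mathbb E\,gg^T$.

**Lemma 7** *We have $\mathbb Eg=0$ and $\Sigma\preceq\sum_ir_i^2u_iu_i^T/f_i$. For the floors (1), with any $k\in(0,\infty]$,*

$$\operatorname{tr}\Sigma\le\frac2\gamma T_k(r),\qquad\|\Sigma\|_2\le\frac2\gamma T_{k/d}(r).$$

**Proof** The vector $g=\sum_i(w_i-1)r_iu_i$ is a sum of martingale differences. The conditional variance of $w_i$ is $1/p_i-1$. This vanishes if $f_i\ge1$ and is at most $1/f_i$ otherwise, which proves the first statement.

For the trace, put $\theta_i=\gamma\tau_i/(2f_i)$. The bound $f_i\ge\gamma\ell_i$ and (7) give $\theta_i\le1$. The bound $f_i\ge\gamma d/k$ gives $\sum_i\theta_i\le k$. Hence $\operatorname{tr}\Sigma\le(2/\gamma)\sum_i\theta_ir_i^2\le(2/\gamma)T_k(r)$.

For a unit vector $v$, use $\theta_i=\gamma(v^Tu_i)^2/(2f_i)$ instead. Again $\theta_i\le1$, and now $\sum_i\theta_i\le k/d$ because $\sum_i(v^Tu_i)^2=1$. Hence $v^T\Sigma v\le(2/\gamma)T_{k/d}(r)$. ■

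The next lemma is the median-of-means principle of Lugosi and Mendelson (2019). We include the standard empirical process proof.

**Lemma 8** *Let $g_1,\dots,g_B$ be independent copies of $g$, and let $\rho=4\sqrt{\|\Sigma\|_2}+8\sqrt{\operatorname{tr}\Sigma/B}$. With probability at least $1-e^{-B/8}$, every unit vector $v$ has $|v^Tg_j|\le\rho$ for more than half of the indices $j$.*

**Proof** Assume $\rho>0$, as the other case is trivial. Let $\psi(t)=\min(1,|t|/\rho)$ and $W=\sup_{\|v\|_2=1}B^{-1}\sum_j\psi(v^Tg_j)$. Each term has mean at most $\sqrt{\|\Sigma\|_2}/\rho$, and $\psi$ is $1/\rho$-Lipschitz. With independent uniform signs $\xi_j$, symmetrization and contraction give

$$\mathbb EW\le\frac{\sqrt{\|\Sigma\|_2}}\rho+\frac2{B\rho}\,\mathbb E\Big\|\sum_j\xi_jg_j\Big\|_2\le\frac{\sqrt{\|\Sigma\|_2}+2\sqrt{\operatorname{tr}\Sigma/B}}{\rho}=\frac14.$$

Changing one $g_j$ changes $W$ by at most $1/B$. By McDiarmid's inequality, $\Pr[W\ge1/2]\le e^{-B/8}$. The event $W<1/2$ implies the claim. ■

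## Appendix B. Proofs of the Upper Bounds

For $x\in\mathbb R^d$, put $y=M^{1/2}(x-x^*)$. Then

$$\mathcal E(x)=\|y\|_2^2,\qquad\mathcal L(x)-\mathcal L(x^*)=y^THy-2y^Tg.\tag{8}$$

The minimizer of $\mathcal L$ has $y=H^{-1}g$. By Lemma 5, a single run therefore satisfies

$$\mathbb E\,\mathcal E(\tilde x)\le64\beta^2\operatorname{tr}\Sigma.\tag{9}$$

For the floors (1) with $k=n/L$, inequality (7) gives $\sum_if_i\le2\gamma dL$.

**Proof of Theorem 1(a)** Let $\zeta=dL/m$. Choose $\gamma=1/(24\zeta)$ and $\ln\beta=4+3\zeta$. Each of the three terms in Lemma 6 is then at most $m/3$. By (9) and Lemma 7,

$$\mathbb E\,\mathcal E(\tilde x)\le C_0\,\zeta e^{6\zeta}\,T_{n/L}(r),\qquad C_0=3072e^8.$$

Since $C_0\zeta e^{6\zeta}\le(e^{C_0\zeta}-1)e^{6\zeta}\le e^{(C_0+6)\zeta}-1$, we obtain (3). ■

**Proof of Theorem 1(b)** Let $B$ be the least odd integer with $B\ge8\ln(2/\delta)$. For $C$ large enough, $m\ge8BdL$. Run $B$ copies with $\beta=e^4$ and $\gamma=m/(16BdL)$.

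By Lemma 6, each copy has $\ln\mathbb Ee^Q\le3dL+m/(2B)$. By independence and Markov's inequality, the copies request more than $m$ queries in total with probability at most $e^{3BdL-m/2}\le e^{-B}\le\delta/2$. In that case we stop querying and output 0. It remains to show that the unstopped procedure fails with probability at most $\delta/2$.

The function $\Psi$ is finite and lower semicontinuous. It is coercive by Lemma 5, so it has a minimizer $\tilde x$. Suppose the event of Lemma 8 holds, which has probability at least $1-\delta/2$. Put $\mu=1/(8\beta)$. By (8) and Lemma 5, every $x$ satisfies

$$\operatorname*{median}_j\big(\mathcal L_j(x)-\mathcal L_j(x^*)\big)\ge\mu\|y\|_2^2-2\rho\|y\|_2\ge-\rho^2/\mu.$$

Negating all $B$ values negates their median, so $\Psi(x^*)\le\rho^2/\mu$. For $x=\tilde x$ we get

$$\mu\|y\|_2^2-2\rho\|y\|_2\le\Psi(\tilde x)\le\rho^2/\mu,$$

and hence $\|y\|_2\le3\rho/\mu$. Lemma 7 now gives

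$$\mathcal E(\tilde x)=O\Big(\frac{T_k(r)}{\gamma B}+\frac{T_{k/d}(r)}\gamma\Big).\tag{10}$$

Substituting $k=n/L$ and the value of $\gamma$ gives (4). ■

If only $\lambda$ is known, take $k=\infty$ and $\gamma=C/\epsilon$ with $\epsilon\le1$, and omit the stopping rule. Then (10) gives $\mathcal E\le\epsilon\|r\|_2^2$. By Lemma 6, the number of queries is $O(dL\ln(1/\delta)/\epsilon)$ except with probability $\delta/2$.

**Proof of Proposition 2** Write $f_i=\gamma\sqrt{\ell_i}$ with $\gamma=m/(8\sqrt{ndL})$. By (7) and Cauchy–Schwarz, $\sum_if_i\le m/8$. Lemma 6 then gives $\mathbb EQ\le3dL+m/2\le m$. By Lemma 7 and (7),

$$\operatorname{tr}\Sigma\le\frac{\sqrt2}\gamma\sum_i\sqrt{\tau_i}\,r_i^2\le\frac{\sqrt{2d}}\gamma\|r\|_4^2.$$

The claim follows from (9). ■

## Appendix C. Proofs of the Lower Bounds

Shorter vectors are padded with zeros when we apply $N$, and $\mathbf 1_K$ has $K$ entries equal to 1. A symmetric norm is monotone in the absolute values of the coordinates. So for each integer $K\le n$, there is $v\in\mathbb R^K$ with

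$$v_1\ge\dots\ge v_K\ge0,\qquad N(v)\le1,\qquad\|v\|_2^2=\Gamma_N(K).\tag{11}$$

If $N$ is 2-convex, averaging $(v_i^2)$ over cyclic shifts shows that $\Gamma_N(K)=K/N(\mathbf 1_K)^2$.

### C.1 Two Lemmas

**Lemma 9** *Let $\xi_1,\dots,\xi_G$ be independent uniform signs.*

*(i) For fixed vectors $v_i$ and $y$, we have $\Pr\big[\|\sum_i\xi_iv_i-y\|_2^2\ge\frac12\sum_i\|v_i\|_2^2\big]\ge1/24$.*

*(ii) For a fixed real $y$ and an integer $1\le k\le G$, we have $\Pr\big[(\sum_i\xi_i-y)^2\ge Gk/4\big]\ge24^{-k}$.*

**Proof** Let $S=\sum_i\xi_iv_i$ and $\sigma^2=\sum_i\|v_i\|_2^2$. Then $\mathbb E\|S\|_2^4\le3\sigma^4$, so the Paley–Zygmund inequality gives $\Pr[\|S\|_2^2\ge\sigma^2/2]\ge1/12$. One of $\|S-y\|_2$ and $\|{-S}-y\|_2$ is at least $\|S\|_2$. Since $S$ is symmetric, (i) follows.

For (ii), assume by symmetry that $y\le0$. Split the signs into $k$ sets, each of size at least $G/(2k)$. By the same bound, each set has sum at least $\sqrt{G/(4k)}$ with probability at least $1/24$. These $k$ events are independent. ■

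**Lemma 10** *Let $1\le G\le K\le n$ be integers. There are a matrix $\Phi\in\mathbb R^{K\times G}$ with orthonormal, disjointly supported columns and a vector $\eta\in\mathbb R^G$ with the following properties. First, $\|\eta\|_2^2\ge\Gamma_N(K)/2$. Second, $N(\Phi z)\le1$ for all $z$ in the convex hull $P$ of the signed permutations of $\eta$.*

**Proof** Take $v$ from (11), and write $\Gamma=\Gamma_N(K)$. If $\sum_{i\le G}v_i^2\ge\Gamma/2$, let $\eta=(v_1,\dots,v_G)$ and let the columns of $\Phi$ be the first $G$ coordinate vectors.

Otherwise, group the indices by their residue modulo $G$. Since $v$ is sorted, each group has squared mass at least

$$\sum_{l\ge1}v_{lG}^2\ge\frac1G\sum_{i>G}v_i^2\ge\frac\Gamma{2G}.$$

Let the columns of $\Phi$ be the normalized restrictions of $v$ to the groups, and let every entry of $\eta$ equal $\sqrt{\Gamma/(2G)}$. Then $|\Phi z|\le v$ entrywise for all $z\in P$. ■

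### C.2 Proof of Theorem 3(a)

The stream consists of levels of geometrically growing scale. It ends after a level that the learner samples lightly.

**Parameters** Let $\zeta=dL/m$ and $J_0=\lceil32m/d\rceil\le33m/d$. We distinguish two cases.

- Case I: $L\ge2J_0$. Put $J=J_0$ and $R=e^{L/(2J)}$.
- Case II: $L<2J_0$. Put $J=\max(1,\lfloor L/2\rfloor)$ and $R=2$. Here $J\ge L/4$ and $\zeta<66$.

In both cases $R\ge2$ and $J\le\min(L,J_0)$. Set $s=\lceil32m/(dJ)\rceil$, $G=ds$ and $K=\lfloor n/J\rfloor$. In Case I, $s=1$. We have $32m\le GJ\le65m\le n$, so $G\le K$. Also $K\ge n/(2L)$, so $\Gamma_N(K)\ge\Gamma_N(n/L)/2$.

**Streams** Take $\Phi,\eta,P$ from Lemma 10. Split $\{1,\dots,G\}$ into $d$ blocks of size $s$, and let the columns of $V\in\mathbb R^{G\times d}$ be their normalized indicators. The map $VV^T$ averages within blocks, so it maps $P$ into $P$.

Let $z^{(0)},\dots,z^{(J-1)}$ be independent, uniformly random signed permutations of $\eta$. *Level $i$* consists of the $K$ rows of $R^i\Phi V$, with responses $R^i\Phi z^{(i)}$. *Stream $j$* consists of levels $0,\dots,j$, followed by zero rows with zero responses.

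For stream $j$, put $Z_j=\sum_{i\le j}R^{2i}$ and $\omega_i=R^{2i}/Z_j$. Then

$$A^TA=Z_jI,\qquad x^*=\sum_{i\le j}\omega_iV^Tz^{(i)},\qquad\omega_j\ge1-R^{-2}\ge\tfrac34.$$

Every stream is admissible. If $J=1$, then $Z_0=1$. Otherwise $R^{2J}\le e^L$, so $1\le Z_j\le e^L/3\le\kappa^2$.

**The residual is small** The residual on level $i$ is $R^i\Phi(z^{(i)}-Vx^*)$. Since $Vx^*\in P$, its norm is at most $2R^i$. Summing over the levels gives $N(r)\le4R^j$.

In Case I we have $V=I$, and the residual on level $j$ is $R^j\Phi\sum_{i<j}\omega_i(z^{(j)}-z^{(i)})$. Its norm is at most $2R^{j-2}\le R^{j-1}$. The earlier levels contribute at most $4R^{j-1}$. Thus $N(r)\le\nu$ always, where

$$\nu=5R^{j-1}\ \text{ in Case I},\qquad\nu=4R^j\ \text{ in Case II}.$$

**The error is large** On the random stream $J-1$, some level $j$ receives at most $m/J\le G/32$ queries in expectation. The learner is online, so the same holds on stream $j$. We run it on that stream.

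Write $z^{(j)}_l=\xi_l\eta_{\pi(l)}$, with uniform signs $\xi_l$ and a uniform permutation $\pi$. A query in level $j$ depends on at most one pair $(\xi_l,\pi(l))$, which we regard as revealed. Each newly revealed $\pi(l)$ is uniform among the unused values. Hence the first $\lfloor G/8\rfloor$ revealed coordinates have expected squared mass at most $\|\eta\|_2^2/8$.

By Markov's inequality, that mass exceeds $\|\eta\|_2^2/2$ with probability at most $1/4$. Likewise, level $j$ receives more than $G/8$ queries with probability at most $1/4$. So with probability at least $1/2$, the unrevealed coordinates have squared mass at least $\|\eta\|_2^2/2$.

Condition on the learner's randomness, the earlier levels, $\pi$, and the revealed signs. The output is then fixed, and the remaining signs are independent and uniform. Each row of $V$ has squared norm $1/s$. By Lemma 9(i), with overall probability at least $1/48$,

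$$\mathcal E(\hat x)=Z_j\|\hat x-x^*\|_2^2\ge\frac{Z_j\omega_j^2\|\eta\|_2^2}{4s}\ge\frac{R^{2j}\,\Gamma_N(n/L)}{22s}.$$

In Case I, $R^2\ge e^{\zeta/33}$. In Case II, $1/s\ge dJ/(65m)\ge\zeta/260$. Therefore

$$\frac{\mathcal E(\hat x)}{\Gamma_N(n/L)\,\nu^2}\ge\begin{cases}e^{\zeta/33}/550&\text{in Case I},\\ 10^{-5}\zeta&\text{in Case II}.\end{cases}$$

For $c=10^{-6}$, both quantities exceed $e^{c\zeta}-1$. In Case I this follows from $550(e^{c\zeta}-1)\le e^{550c\zeta}-1$. In Case II it follows from $\zeta<66$, which gives $e^{c\zeta}-1\le2c\zeta$. By averaging, some fixed choice of the responses has failure probability at least $1/48$. ■

### C.3 Proof of Theorem 3(b)

We now present the coordinates one at a time.

**Parameters** Put $J=\max(1,\lfloor L/2\rfloor)$ and $D=dJ$, so that $dL/4\le D\le dL\le m$. Let

$$G=\lceil4m/D\rceil,\qquad s=\lfloor n/(GD)\rfloor,\qquad K=sG,\qquad k=\lfloor\log_{50}(1/\delta)\rfloor.$$

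Then $GD\le5m\le n$ and $K\ge n/(2dL)$. Also $k\ge1$ and $\ln(1/\delta)/8\le k\le\ln(1/\delta)\le G/4$.

**Streams** For $0\le i<J$ and $1\le j\le d$, *phase* $t=id+j-1$ consists of $K$ copies of the row $2^iK^{-1/2}e_j$. They form $G$ groups of size $s$. Each group has a common response $\pm2^t$, with an independent uniform sign.

*Stream $t$* consists of phases $0,\dots,t$, then one row $e_{j'}$ for each coordinate $j'$ not yet used, and then zero rows. All responses after phase $t$ are zero. There are at most $DK\le n$ nonzero rows. The matrix $A^TA$ is diagonal, with entries of the form $Z_i=\sum_{l\le i}4^l$. As in Section C.2, these lie in $[1,\kappa^2]$.

**The residual is small** We have $N(b)\le2^{t+1}N(\mathbf 1_K)$. Suppose the last phase of coordinate $j'$ is $t'=i'd+j'-1$. Then

$$|x^*_{j'}|\le2^{t'-i'+1}\sqrt K,\qquad N(Ae_{j'})\le2^{i'+1}K^{-1/2}N(\mathbf 1_K).$$

The phases $t'\le t$ are distinct, and unused coordinates of $x^*$ are zero. Hence $N(Ax^*)\le8\cdot2^tN(\mathbf 1_K)$, and

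$$N(r)\le\nu:=10\cdot2^tN(\mathbf 1_K).$$

**The error is large** As before, some phase $t=id+j-1$ receives at most $m/D\le G/4$ queries in expectation. We run the learner on stream $t$. With probability at least $1/2$, at least $G/2$ signs of this phase remain unseen. Given everything else, those signs are independent and uniform, and each enters $x_j^*$ with coefficient $2^{i+t}s/(Z_i\sqrt K)$.

By Lemma 9(ii), with probability at least $\frac12\,24^{-k}>50^{-k}\ge\delta$,

$$\mathcal E(\hat x)\ge Z_i(\hat x_j-x_j^*)^2\ge\frac{4^{i+t}s^2}{Z_iK}\cdot\frac{Gk}8\ge\frac3{32}\,4^t\,\frac{Kk}G=\frac3{3200}\,\frac kG\,\Gamma_N(K)\,\nu^2.$$

The last step uses 2-convexity. Now substitute $1/G\ge dL/(20m)$, $k\ge\ln(1/\delta)/8$ and $\Gamma_N(K)\ge\Gamma_N(n/(dL))/2$. This gives the claim with $c=10^{-6}$, and averaging again fixes the responses. ■

### C.4 Proof of Corollary 4

**Upper bounds** On this class, $T_{n/L}(r)\le4\phi(L)\|r\|_2^2/L$. By (3) and Markov's inequality, with probability at least $49/50$ the relative excess error is at most

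$$200\,(e^{CdL/m}-1)\,\phi(L)/L\le(e^{200CdL/m}-1)\,\phi(L)/L.$$

This gives (5). Theorem 1(b) gives (6), since the restriction on $\epsilon$ ensures $m^\star\ge dL\ln(1/\delta)$.

**A norm for the profile** Define

$$N(v)^2=\sup_{t\ge1}\frac{t\,T_{n/t}(v)}{\phi(t)}.$$

This is a symmetric, 2-convex norm with $N(v)\ge\|v\|_2$. Its square is subadditive over vectors with disjoint supports. The condition $\phi_r\le4\phi$ is equivalent to $N(r)^2\le4\|r\|_2^2$.

The monotonicity assumptions on $\phi$ give $N(\mathbf 1_K)^2=n/\phi(n/K)$. Let $n'=\lfloor n/2\rfloor$ and $1\le t\le n'$. Testing with $\mathbf 1_K$ for $K=\lceil n'/t\rceil\le n/t$ gives

$$\Gamma_N(n'/t)\ge\frac{\phi(t)}{3t}.\tag{12}$$

This remains true when $N$ is restricted to the first $n'$ coordinates.

**Placing the hard streams in the class** Take the streams of Sections C.2 and C.3, with length $n'$ and the restricted norm. Each has $N(r)\le\nu$, where $\nu$ depends only on where the stream is cut. Append $n-n'$ zero rows with response $\nu/\sqrt n$. The new residual $\bar r$ satisfies

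$$\nu^2/2\le\|\bar r\|_2^2\le N(\bar r)^2\le2\nu^2,$$

so every padded stream is in the class. The added rows come last and reveal nothing about the random responses. They change neither $x^*$ nor $\mathcal E$. The proofs used the query budget only on these streams, so their lower bounds on $\mathcal E/\nu^2$ still apply. A successful output has $\mathcal E\le2\epsilon\nu^2$.

**Lower bounds** Consider a correct learner with budget $m$. We may assume $m\le m^\star$, so all budgets below are at most $n'/65$.

First take the rows $e_1,\dots,e_d$ with random signs as responses, followed by zeros. Here $r=0$, so the learner must recover every sign. If it omits a query, it fails with conditional probability at least $1/2$. Hence $m\ge24d/25$.

Next apply Section C.2 with budget $m'=25m/24\ge d$. Together with (12), it gives

$$2\epsilon\ge(e^{cdL/m'}-1)\,\frac{\phi(L)}{3L}.$$

Since $\ln(1+6x)\le6\ln(1+x)$, this proves the lower bound in (5).

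In particular, $m=\Omega(d\phi(L)/\epsilon)$ for every $\delta\le1/50$. In the range of (6), this is $\Omega(dL\ln(1/\delta))$. So Section C.3 applies with some budget $m''=O(m)$, and with (12) it gives

$$2\epsilon\ge c\,\frac{\phi(dL)\ln(1/\delta)}{3m''}.$$

The last two bounds on $m$ together prove (6). ■

## Appendix D. Related Work

**Randomized numerical linear algebra** Cohen et al. (2016) introduced online leverage scores. They also gave an online version of the barrier method of Batson et al. (2012), building on the randomized method of Lee and Sun (2015), and proved that online spectral approximation requires a logarithmic factor. Our barrier is a one-sided variant of their sampler. Our use of geometrically growing scales follows the idea of their lower bound. Dolbeault and Chkifa (2023) combine a lower barrier alone with a leverage component for offline least squares. The determinant argument in Lemma 6 lets the spectral loss $\beta$ be large, which is what allows budgets below $dL$.

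**Active regression and robust estimation** The closest results are those of Singh et al. and of Chen, Li and Sun (2022). Both bound the excess error by a multiple of the full optimal loss. Splitting the error into a spectral term and a gradient term is the standard approach, which Singh et al. also follow. Mixtures of uniform and leverage sampling appear in Ma et al. (2015), and root leverage scores in Ma et al. (2020). Those analyses are offline and use a statistical noise model. The aggregation rule (2) and its analysis follow the median-of-means methods of Lugosi and Mendelson (2019) and Lecué and Lerasle (2020).

## References

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

C. Chen, Y. Li, and Y. Sun. Online active regression. *ICML*, 2022. Extended version: arXiv:2207.05945.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

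M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016. arXiv:1604.05448.

M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

G. Lecué and M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 2020.

Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.

P. Ma, M. W. Mahoney, and B. Yu. A statistical perspective on algorithmic leveraging. *Journal of Machine Learning Research*, 2015.

P. Ma, X. Zhang, X. Xing, J. Ma, and M. W. Mahoney. Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *AISTATS*, 2020.

H. Singh, C. Musco, and R. Chunara. Active linear regression in the online setting via leverage score sampling.
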